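# Blockwise Multiwavelet Denoising of a Bounded Signal and Its Derivative When the Noise Has Only Two Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Efromovich–Pinsker multiwavelet estimator is known to mimic the blockwise oracle up to an unspecified factor when the noise has eight moments and the blocks are long. We correct the empirical norm of each block so that two moments suffice. The setting is a bounded signal, independent errors with a known variance, and a stable localized transform. At every scale, either the length of the blocks or the number of observations per wavelet must grow faster than the index of the scale. Blocks of logarithmic length then give the oracle's risk, for the signal and its derivative, up to a constant factor and a term of order $1/n$. If the squared errors are uniformly integrable (for instance, identically distributed), the factor for the wavelet coefficients is explicit for blocks of any length. For blocks longer than logarithmic, the factor for the mean integrated squared error tends to one. For shorter blocks, no estimator has a smaller blockwise factor, even under Gaussian noise.**

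***Index Terms*—Efromovich–Pinsker estimator, heavy tails, lower bound, oracle inequality.**

## I. Introduction

BLOCKWISE shrinkage multiplies a group of empirical coefficients by one weight, which is learned from the energy of the group [14]. Consider the model

$$Y_l=f(l/n)+\sigma\epsilon_l,\qquad l=1,\ldots,n. \tag{1}$$

For Gaussian errors and an orthonormal transform, the price of learning the weights is well studied. Unit blocks cost the factor $2\ln n$ [10], blocks of length $\ln n$ cost at most $4.505\ldots$ [4], and long blocks cost $1+o(1)$ [8]; see also [12].

Multiwavelet transforms produce correlated errors. Efromovich, Lakey, Pereyra, and Tymes [13, Th. 1] showed that the Efromovich–Pinsker (EP) estimator still has the mean integrated squared error (MISE) of the oracle, up to a constant, for both $f$ and $f^{(1)}$; see also [11]. They use eight moments of the noise and a fourth-moment inequality for block energies. For bounded threshold levels, their condition (6) also requires blocks at least as long, in order, as the square root of the number of coefficients at the scale.

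Other work on non-Gaussian noise makes different assumptions. Soft thresholding is studied in [1] under more than six moments, or after median filtering of a symmetric noise. The local medians of [2] need no moments, but the signal must be the median of the observations. Stein shrinkage is analyzed in [15] through Stein kernels and zero-bias couplings. Correlated blocks are treated in [9] under a tail condition on their energies, which is verified there for Gaussian noise. We know of no oracle inequality for short wavelet blocks that assumes only a finite variance.

An example shows the difficulty. Let $f=0$, use an orthonormal transform with all its scales, and let the errors be identically distributed with a symmetric density of order $|t|^{-3}\ln^{-2}|t|$ at infinity. The oracle's MISE is of order $1/n$. The MISE of the EP estimator is at least of order $1/\ln n$, for all blocks and all threshold levels up to $n$ (see Section IV). The reason is that the energy of a block does not tell an outlier from a signal.

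We therefore subtract from the norm of each block a correction computed from the raw observations. For bounded signals, this replaces eight moments by two, removes the fourth-moment inequality, and permits short blocks. When the squared errors are uniformly integrable, it also replaces the unspecified constant by the best possible one. Table I shows this constant in the simplest case.

TABLE I
THE FACTOR AT SCALE $j\to\infty$ (ORTHONORMAL TRANSFORM, ESTIMATION OF $f$, ASSUMPTIONS OF THEOREM 1, PART ii)

| Length of blocks | Factor $\lambda$ |
|---|---|
| fixed $L$ | $(2+o(1))L^{-1}\ln 2^j$ |
| $\ell\ln 2^j$ | root $\lambda>1$ of $\lambda-1-\ln\lambda=2/\ell$ ($4.505\ldots$ for $\ell=1$) |
| of larger order than $j$ | $1+o(1)$ |

Several ideas are borrowed. The shrinkage has the James–Stein form of [4] and [8]. The correction is built from Catoni's influence function [6], smoothed by a normal perturbation as in Catoni and Giulini [7]. The normal averaging that yields the exact threshold is familiar from [16]. The lower bound follows the superefficiency arguments of [3] and [5].

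Section II describes the estimator and gives the main result. Section III proves the underlying inequality for one block, and Section IV contains the lower bounds.

## II. Multiwavelet Denoising With Two Moments

The errors in (1) are independent, with zero mean and unit variance. Their distributions may depend on $l$ and $n$. Set

$$\eta(t)=\sup_{l,n}E\{\epsilon_l^2I(|\epsilon_l|>t)\}\le 1.$$

Uniform integrability means that $\eta(t)\to0$ as $t\to\infty$. It holds if the errors share one fixed distribution.

The index $j$ grows toward fine scales, and the coarsest scale $j_0\ge1$ is fixed. Scale $j$ contains between $2^j/K$ and $K2^j$ wavelet functions, where $K\ge1$ is a constant. Each of the scales $j_0\le j\le J$, with $2^J\le n$, is divided into blocks $B$ of lengths $L_B$. The blocks may depend on $n$. In sums over $B$, $j$ denotes the scale of $B$.

The empirical coefficients of a block are $n^{-1/2}y_B$, where $y_B=A_BY$ and $A_B$ is an $L_B\times n$ matrix with columns $a_1,\ldots,a_n$. Write $\theta_B=Ey_B$, $\Sigma_B=A_BA_B^T$, and $V_B=\operatorname{tr}\Sigma_B$. We assume that

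$$\|\Sigma_B\|\le K,\qquad V_B\ge L_B/K,\qquad \max_l\|a_l\|^2\le K2^j/n. \tag{2}$$

Thus, the transform is stable, nondegenerate, and localized. Neither orthogonality nor finite support is required.

Let $\nu^*\ge0$ be the highest derivative of interest. For $0\le\nu\le\nu^*$ and any function $g$ with wavelet coefficients $d_{j,k}$, we assume that

$$\sum_{j,k}4^{\nu j}d_{j,k}^2\le K\int_0^1(g^{(\nu)})^2,\qquad \int_0^1(g^{(\nu)})^2\le K\sum_{j,k}4^{\nu j}d_{j,k}^2, \tag{3}$$

where the second inequality is required only if the scaling coefficients of $g$ vanish. For $\nu=0$, this is the Riesz property. For $\nu=1$, it is the property for which the cristina biwavelets of [13] are used.

As in [13], the error of discretization is left aside. Precisely, the estimand is any function $f_n$ whose coefficients up to scale $J$ are the means of the empirical ones. One may take $f_n=f$ if the transform is unbiased; otherwise, the norm of $(f_n-f)^{(\nu)}$ is added to the root risk. Write $\mathcal R_\nu(\hat f)=E\int_0^1(\hat f^{(\nu)}-f_n^{(\nu)})^2$.

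The EP oracle and its risk in a block are

$$\hat\theta_B^*=\frac{\|\theta_B\|^2}{\|\theta_B\|^2+\sigma^2V_B}\,y_B,\qquad R_B=\frac{\|\theta_B\|^2\sigma^2V_B}{\|\theta_B\|^2+\sigma^2V_B}. \tag{4}$$

The function $\hat f^*$ has wavelet coefficients $n^{-1/2}\hat\theta_B^*$, the empirical scaling coefficients, and no scales above $J$. Our estimate $\hat f$ is built in the same way from the vectors $\hat\theta_B$ defined next. We omit the subscript $B$ when one block is considered.

First, we choose the threshold. Let $v_1,\ldots,v_L$ be the eigenvalues of $\Sigma$, and let $x\ge1$. There is a unique $s\in(0,1/\|\Sigma\|)$ such that

$$\sum_k[g_k-\ln(1+g_k)]=2x,\qquad g_k=\frac{sv_k}{1-sv_k}. \tag{5}$$

Put

$$r^2=\sum_k\frac{v_k}{1-sv_k},\qquad \lambda=\frac{r^2}{V},\qquad b=sr. \tag{6}$$

For Gaussian noise, $\sigma r$ is the Chernoff bound at level $e^{-x}$ for the norm of the error in the block. If $\Sigma=I$, then $\lambda-1-\ln\lambda=2x/L$.

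Second, we correct the norm. For a unit vector $u$, set

$$h(z)=|z|-\ln(1+|z|+z^2/2),\qquad z_l(u)=\big(b^2\langle u,a_l\rangle^2+s\|a_l\|^2\big)^{1/2}. \tag{7}$$

Let $\hat u=y/\|y\|$ (any unit vector if $y=0$), let $H\ge1$, and let $\hat\sigma$ be $\sigma$ or an estimate of it. Define

$$\hat\Delta=\frac{4\hat\sigma}{b}\sum_{l=1}^nh\Big(z_l(\hat u)\Big(\frac{|Y_l|}{\hat\sigma}+H\Big)\Big),\qquad \hat\rho=\|y\|-\hat\Delta. \tag{8}$$

The estimator is

$$\hat\theta=\Big(\hat\rho-\frac{\hat\sigma^2r^2}{\hat\rho}\Big)I(\hat\rho>\hat\sigma r)\,\hat u. \tag{9}$$

It multiplies $y$ by a weight from $[0,1]$. The function $h$ is cubic near zero, so ordinary observations add little to $\hat\Delta$. It is linear at infinity, so an outlier adds enough to offset its own contribution to $\|y\|$.

We need one condition on the blocks. Assume that, for some positive sequence $q_j\to\infty$ that does not depend on $n$,

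$$\max(L_B,\;n2^{-j})\ge jq_j\quad\text{for every block at scale } j. \tag{10}$$

If $2^J\le n/\ln^2n$, this holds for arbitrary blocks, including unit ones. If $L_B\ge jq_j$, it holds for all scales. At scale $j$, we use

$$x_j=(2\nu^*+1)j\ln2+2\ln(j+1),\qquad H_j=1+\min(j,q_j)^{1/16}. \tag{11}$$

*Theorem 1:* Let (2), (3), and (10) hold, let $\sup|f|\le F\sigma$, and use (9) with (11) and $\hat\sigma=\sigma$. The bound $F$ need not be known. The following holds for all $n$ and $0\le\nu\le\nu^*$.

i) With no further assumption on the noise,

$$\mathcal R_\nu(\hat f)\le C\big(\max_B\lambda_B\big)\mathcal R_\nu(\hat f^*)+C_1\sigma^2/n. \tag{12}$$

The maximum is bounded if $L_B\ge cj$ for some $c>0$.

ii) If $\eta(t)\to0$, then for every $\gamma>0$,

$$\sum_B4^{\nu j}E\|\hat\theta_B-\theta_B\|^2\le(1+\gamma)\sum_B4^{\nu j}\lambda_BR_B+C_1\sigma^2. \tag{13}$$

iii) If $\eta(t)\to0$ and $L_B\ge jq_j$, then for every $\gamma>0$,

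$$\mathcal R_\nu(\hat f)\le(1+\gamma)\mathcal R_\nu(\hat f^*)+C_1\sigma^2/n. \tag{14}$$

Here, $C$ depends only on $K$. The constant $C_1$ depends only on $K,\nu^*,F,\{q_j\}$ and, in ii) and iii), on $\gamma$ and $\eta$.

*Proof:* We apply Theorem 2 of Section III with $\delta=0$. By (10) and (11), the quantity $\kappa$ in (15) is at most a constant times $\min(j,q_j)^{-1/4}$. Hence, $H_j^3\kappa\to0$ as $j\to\infty$, uniformly over $n$ and the blocks. Choose $j_1$ so that $H_j\ge F$ and $H_j^3\kappa\le1$ for $j\ge j_1$.

The scales below $j_1$ contain a bounded number of coefficients, and $r$ is bounded there by (20). By (16), these scales add at most $C_1\sigma^2$ to each weighted sum below. For the other scales, the remainders in (17) and (18) are summable, because

$$\sum_B4^{\nu j}e^{-x_j}\le K\sum_j(j+1)^{-2}.$$

If $\eta(t)\to0$, then $\Omega$ in (15) tends to zero as $j\to\infty$. After increasing $j_1$, we get (13) from (17).

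The function $\hat f-\hat f^*$ has no scaling part. Thus, (3) gives

$$E\int_0^1(\hat f^{(\nu)}-\hat f^{*(\nu)})^2\le\frac Kn\sum_B4^{\nu j}E\|\hat\theta_B-\hat\theta_B^*\|^2,\qquad \frac1n\sum_B4^{\nu j}R_B\le K\mathcal R_\nu(\hat f^*).$$

For $j\ge j_1$, the factor of $R_B$ in (18) is at most $C\lambda_B$. The triangle inequality now yields (12), and (20) bounds $\lambda_B$. In case iii), $\lambda_B\to1$ and $\Omega\to0$, so the factor in (18) is arbitrarily small for large $j_1$. The triangle inequality yields (14). ∎

The term $C_1\sigma^2/n$ can be absorbed whenever the oracle's MISE is at least of order $1/n$, for instance, if $f_n=f$ has a nonzero wavelet coefficient. Then (12) with $L_B\ge cj$ is the inequality of [13, Th. 1], now with two moments and logarithmic blocks. Note that (14) loses no Riesz constant, because the estimate is close to the oracle itself.

A slightly stronger assumption allows us to estimate $\sigma$. With $n'=\lfloor n/2\rfloor$, set

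$$U_i=(Y_{2i}-Y_{2i-1})^2/2,\qquad \bar\sigma^2=\frac1{n'}\sum_{i\le n'}\min(U_i,n^{1/4}),\qquad \hat\sigma^2=(1+\delta_n)\bar\sigma^2.$$

If $\hat\sigma=0$, no shrinkage is made.

*Corollary 1:* Let $f$ be Riemann integrable, $\delta_n\to0$, and $\eta(n^{1/9})+n^{-1/8}=o(\delta_n)$. Then Theorem 1 holds with this $\hat\sigma$ for all sufficiently large $n$. In particular, $\delta_n=1/\ln\ln n$ may be used if $\sup_{l,n} E\epsilon_l^2\ln(1+|\epsilon_l|)<\infty$.

*Proof:* We have $EU_i\ge\sigma^2$, and the average of the $EU_i$ tends to $\sigma^2$ by Riemann integrability. Let $\epsilon^*=\max(|\epsilon_{2i}|,|\epsilon_{2i-1}|)$. For large $n$, the event $U_i>n^{1/4}$ implies $\epsilon^*>n^{1/9}$ and $U_i\le8\sigma^2\epsilon^{*2}$. Therefore,

$$\sigma^2\big(1-16\eta(n^{1/9})\big)\le E\bar\sigma^2\le\sigma^2+o(1).$$

Outside the event $\mathcal E=\{|\bar\sigma^2-E\bar\sigma^2|>n^{-1/8}\}$, we thus have $\sigma\le\hat\sigma\le(1+o(1))\sigma$. If $\hat\sigma$ is replaced by $\sigma$ on $\mathcal E$, the proof of Theorem 1 applies with $\delta=o(1)$.

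This replacement changes $\hat\theta_B$ only on $\mathcal E$, and by at most $\|y_B\|\le K^{1/2}\|Y\|$. One term contributes $o(n^{-1/8})$ to $\bar\sigma^2$. Hoeffding's inequality for the remaining terms gives $P(\mathcal E\mid Y_l)\le2\exp(-cn^{1/4})$ for every $l$. Hence, $E\{\|Y\|^2I(\mathcal E)\}$ decreases faster than any power of $n$, and the change is negligible. ∎

## III. Oracle Inequality for a Single Block

In this section, $C$ denotes constants that depend only on $K$, and $\|X\|_E=(E\|X\|^2)^{1/2}$. For a block at scale $j$ and $0\le\delta\le1/8$, put

$$\kappa=x^{-1/2}+\Big[\frac{x}{\max(x,L,n2^{-j})}\Big]^{1/4},\quad \omega=H^3\kappa+\eta(H)^{1/2}+\delta,\quad \Omega=\omega^{1/2}+\omega^2. \tag{15}$$

*Theorem 2:* Let (2) hold, $\sup|f|\le F\sigma$, $x\ge1$, and $H\ge1$. Let $\hat\sigma$ be any random variable with $\sigma\le\hat\sigma\le(1+\delta)\sigma$. Then

$$\|\hat\theta-\theta\|_E\le C\sigma r\max(H,F)^3. \tag{16}$$

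If $H\ge F$, then

$$E\|\hat\theta-\theta\|^2\le(1+C\Omega)\lambda R+C\sigma^2e^{-x}, \tag{17}$$

$$E\|\hat\theta-\hat\theta^*\|^2\le[2(\lambda-1)+C\Omega\lambda]R+C\sigma^2e^{-x}. \tag{18}$$

Since $\kappa\le2$, a known bound $F$ makes (10) unnecessary for (12). One takes $H=\max(1,F)$, and the factor then depends on $F$.

By scaling, assume that $\sigma=1$. Write $y=\theta+\xi$ with $\xi=A\epsilon$, and set $p=\|\theta\|$ and $N=(p^2+V)^{1/2}$. We need three lemmas.

*Lemma 1:* We have $br=sr^2=\sum g_k=2x-\ln\det(I-s\Sigma)$ and $r^2-V=\sum v_kg_k$. Moreover,

$$2x/K\le b^2\le4Kx,\qquad s\le\min\big(K,\,2K\sqrt{x/L}\big),\qquad r^2-V\ge2x/K, \tag{19}$$

$$1+2x/L\le\lambda\le\big(1+2K^2\sqrt{x/L}\big)^2. \tag{20}$$

*Proof:* The identities follow from $1+g_k=(1-sv_k)^{-1}$. For $g\ge0$,

$$\frac{g^2}{2(1+g)}\le g-\ln(1+g)\le\frac{g^2}{1+g}.$$

Since $s(r^2-V)=\sum g_k^2/(1+g_k)$, we get $2x\le s(r^2-V)\le4x$.

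The sequences $v_k$ and $g_k$ are similarly ordered, and $V/L\ge1/K$. Chebyshev's sum inequality and (2) give

$$K^{-1}\sum g_k\le\sum v_kg_k\le K\sum g_k.$$

Multiplication by $s$ gives $b^2/K\le s(r^2-V)\le Kb^2$, which proves the bounds for $b$.

Next, $s<1/\|\Sigma\|\le L/V\le K$ and $s=b/r\le b/\sqrt V$. Together with $r^2-V\ge2x/s$, these give the rest of (19) and the lower bound in (20). Finally, $r(r-\sqrt V)\le r^2-V\le Kbr$, so that $r\le\sqrt V+Kb$. This gives the upper bound in (20). ∎

For $z\ge0$, we have $h'(z)=z^2/(2+2z+z^2)$. Hence, the even function $h$ is convex and 1-Lipschitz, and for $t\ge0$,

$$h(z)\le\min(|z|,z^2,|z|^3),\quad h(tz)\le\max(t,t^3)h(z),\quad e^{z-h(z)}\le1+z+z^2/2. \tag{21}$$

The last relation is an equality for $z\ge0$. For $z<0$, it follows from $e^z\le1+z+z^2/2$.

The next lemma adapts the argument of [7, Prop. 3.3]. The radius obtained there corresponds to $\sqrt V+\sqrt{2x\|\Sigma\|}$, which would give the factor $5.83$ in place of $4.505$. We need the exact radius $r$.

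*Lemma 2:* There is a random variable $Z\ge0$ with $EZ^2\le Ke^{-x}/x$ such that, simultaneously for all unit vectors $u$,

$$\langle u,\xi\rangle\le r+\frac3b\sum_lh(z_l(u)\epsilon_l)+Z. \tag{22}$$

*Proof:* For $t\in\mathbb R^L$, let $\Phi(t)=\langle t,\xi\rangle-\sum_lh(\langle t,a_l\rangle\epsilon_l)$. By independence and (21), $Ee^{\Phi(t)}\le\exp(t^T\Sigma t/2)$. Let $G$ be an independent standard normal vector, and set

$$M=\det(I-s\Sigma)^{1/2}E_Ge^{\Phi(\sqrt sG)}.$$

Then $EM\le1$.

Shift $G$ by the vector $bu/\sqrt s$, whose squared norm is $br$, and apply Jensen's inequality. With Lemma 1, this gives

$$\ln M\ge\tfrac12\ln\det(I-s\Sigma)-\tfrac12br+E_G\Phi(bu+\sqrt sG)=x-br+E_G\Phi(bu+\sqrt sG).$$

We can write $\langle bu+\sqrt sG,a_l\rangle=z_l(u)W$, where $W$ is normal and $EW^2=1$. Then $EW^4\le3$, and so $E\max(|W|,|W|^3)\le1+\sqrt3<3$. By (21),

$$\ln M\ge x-br+b\langle u,\xi\rangle-3\sum_lh(z_l(u)\epsilon_l).$$

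Take $Z=(\ln M-x)_+/b$. Markov's inequality gives $P(bZ>t)\le e^{-x-t}$ for $t>0$. Thus, $EZ^2\le2e^{-x}/b^2\le Ke^{-x}/x$. ∎

*Lemma 3:* If $H\ge F$, then $\|\hat\Delta\|_E\le C\omega r$ and $\big\|\,\|y\|-N\big\|_E\le C\omega r$.

*Proof:* Put $\zeta_l=\epsilon_lI(|\epsilon_l|>H)$, $\eta=\eta(H)$, and $\alpha=\max_l\|a_l\|$. By (2) and (19),

$$\min(s,b\alpha)+\sqrt s\,\alpha\le C\kappa.$$

Also, $|Y_l|/\hat\sigma+H\le3\max(H,|\zeta_l|)$ and $z_l(u)\le2\max(b|\langle u,a_l\rangle|,\sqrt s\|a_l\|)$. Hence, (21) implies $b\hat\Delta\le C(S_1+S_2+S_3+S_4)$, where

$$S_1=\sup_{\|u\|=1}\sum_lh(bH\langle u,a_l\rangle),\qquad S_2=\sum_lh(\sqrt sH\|a_l\|),$$

$$S_3=\sup_{\|u\|=1}\sum_lh(b\langle u,a_l\rangle\zeta_l),\qquad S_4=\sum_lh(\sqrt s\|a_l\|\zeta_l).$$

We use the relations $b^2=s\cdot br$, $sV\le br$, and $br\ge2$. The first two sums satisfy

$$S_1\le Kb^2H^2\min(1,bH\alpha)\le CH^3\kappa\,br,\qquad S_2\le H^3s^{3/2}\alpha V\le CH^3\kappa\,br.$$

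The mean and the variance of $S_4$ are each at most $sV\eta$. Thus, $\|S_4\|_E\le2br\sqrt\eta$.

For $S_3$, we use the symmetrization and contraction inequalities [17, Lemma 6.3 and Th. 4.12]. For independent random vectors $X_l$ and a 1-Lipschitz function $h$ with $h(0)=0$, they give

$$\Big\|\sup_{\|u\|=1}\Big|\sum_l\big[h(\langle u,X_l\rangle)-Eh(\langle u,X_l\rangle)\big]\Big|\Big\|_E\le4\Big(\sum_lE\|X_l\|^2\Big)^{1/2}.$$

Take $X_l=ba_l\zeta_l$. For each $u$, the sum of the means is at most $Kb^2\eta$. Hence, $\|S_3\|_E\le Kb^2\eta+4b\sqrt{V\eta}\le Cbr\sqrt\eta$. The first assertion is proved.

Now let $\epsilon_l'=\epsilon_l-\zeta_l+E\zeta_l$ and $y'=\theta+A\epsilon'$. The variables $\epsilon_l'$ are independent and centered, with $|\epsilon_l'|\le2H$ and $1-2\eta\le E\epsilon_l'^2\le1$. Therefore,

$$\|y-y'\|_E\le\sqrt{V\eta},\qquad \big|E\|y'\|^2-N^2\big|\le2\eta V,$$

$$\operatorname{Var}\langle\theta,A\epsilon'\rangle\le Kp^2,\qquad \operatorname{Var}\|A\epsilon'\|^2\le4H^2\operatorname{tr}\Sigma^2\le4H^2KV.$$

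Since $|\,\|y'\|-N|\le|\,\|y'\|^2-N^2|/N$, we obtain

$$\big\|\,\|y\|-N\big\|_E\le4H\sqrt K+3r\sqrt\eta.$$

It remains to note that $1\le C\kappa r$ by (19). ∎

*Proof of Theorem 2:* Let $T_\tau(\rho)=(\rho-\tau^2r^2/\rho)I(\rho>\tau r)$ for $\tau\ge1$. This function is continuous, its slope lies in $[0,2]$, and

$$0\le T_1-T_\tau\le2(\tau-1)r.$$

By (9), $\hat\theta=T_{\hat\sigma}(\hat\rho)\hat u$, and so $\|\hat\theta-y\|\le\hat\Delta+\hat\sigma r$. The correction increases with $H$. Thus, Lemma 3 with $\max(H,F)$ in place of $H$ gives (16).

Let $H\ge F$. We compare $\hat\theta$ with $w^\circ y$, where $w^\circ=(1-r^2/N^2)_+$ is nonrandom. Put $D=\hat\theta-w^\circ y$. The function $T_1(\rho)-w^\circ\rho$ is 2-Lipschitz and vanishes at $N$. Hence,

$$\|D\|\le2\delta r+2\hat\Delta+2\big|\,\|y\|-N\big|,$$

and Lemma 3 gives

$$\|D\|_E\le C\omega r. \tag{23}$$

A weak signal requires another bound. We have $|Y_l|/\hat\sigma+H\ge|\epsilon_l|/\hat\sigma$ and $4/\hat\sigma^2\ge3$. By (21),

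$$\hat\Delta\ge\frac3b\sum_lh(z_l(\hat u)\epsilon_l).$$

Lemma 2 with $u=\hat u$ now gives $\hat\rho\le r+\langle\hat u,\theta\rangle+Z$. If $\hat\theta\ne0$, then $\|y\|>r$, and consequently,

$$\|\hat\theta\|\le2(\hat\rho-r)\le2\big(p^2+|\langle\theta,\xi\rangle|\big)/r+2Z.$$

Also, $\|w^\circ y\|_E=T_1(N)\le2(N-r)_+\le p^2/r$. Therefore,

$$\|D\|_E\le3p^2/r+C\kappa p+2\|Z\|_E. \tag{24}$$

Use (24) if $p<r\min(1,\sqrt\omega)$, and use (23) otherwise. With $\mu=\omega+\sqrt\omega$, both cases give

$$\|D\|_E\le C\mu\min(p,r)+2\|Z\|_E.$$

Since $\lambda R=r^2p^2/N^2\ge\min(p,r)^2/2$, it follows that

$$E\|D\|^2\le C\mu^2\lambda R+Ce^{-x}/x. \tag{25}$$

Let $w^*=p^2/N^2$ be the oracle's weight. Then $w^*-w^\circ=\min(p^2,r^2-V)/N^2$, so that

$$E\|(w^\circ-w^*)y\|^2\le p^2(r^2-V)/N^2=(\lambda-1)R.$$

Together with (25), this proves (18). Furthermore,

$$E\|w^\circ y-\theta\|^2=R+(w^\circ-w^*)^2N^2\le\lambda R.$$

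Hence, $E\|\hat\theta-\theta\|^2\le(1+\mu)\lambda R+(1+1/\mu)E\|D\|^2$. Since $1/\mu\le\sqrt x$ and $\mu+\mu^2\le C\Omega$, (17) follows. ∎

## IV. Lower Bounds

Throughout this section, $\sigma=1$, and the estimators may use all the observations. We first show that the factor $\lambda$ cannot be reduced. Only blocks with $L=O(x)$ are of interest, because $\lambda\to1$ when $L/x\to\infty$.

*Theorem 3:* Let the errors be standard normal. Consider a sequence of blocks that satisfy (2), with $x\to\infty$, $L=O(x)$, and $x2^j/n\to0$. Suppose that an estimator $\check\theta$ has risk at most $e^{-(1-o(1))x}$ at $f=0$. Then there are signals with $\sup|f|\to0$, whose vectors of samples lie in the row space of $A$, such that

$$\lambda R\to\infty,\qquad E\|\check\theta-\theta\|^2\ge(1-o(1))\lambda R.$$

*Proof:* Fix $\beta\in(0,1)$. Let $u_k$ be orthonormal eigenvectors of $\Sigma$ with $v_k>0$. The vectors $\phi_k=A^Tu_k/\sqrt{v_k}$ are orthonormal in $\mathbb R^n$. Take $\sum m_k\phi_k$ as the vector of samples, and interpolate it linearly. Then $\|\theta\|^2=\sum v_km_k^2$, and the sufficient statistics $\langle Y,\phi_k\rangle$ are independent $N(m_k,1)$.

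Choose the $m_k$ independently. If $g_k\le\sqrt x$, let $m_k$ be $N(0,\beta g_k)$. Otherwise, let $m_k=\sqrt{\beta g_k}$. Denote the resulting law of the data by $Q$, and the law at $f=0$ by $P_0$. By Lemma 1, $\sum g_k=br=O(x)$.

Under $Q$, the variable $\ell=\ln(dQ/dP_0)$ is a sum of independent terms:

- A term of the first kind has mean $[\beta g_k-\ln(1+\beta g_k)]/2$ and variance $\beta^2g_k^2/2$.
- A term of the second kind has mean $\beta g_k/2$ and variance $\beta g_k$.

Each mean is at most $(\beta+o(1))[g_k-\ln(1+g_k)]/2$. This follows from convexity for the first kind and from $g_k>\sqrt x$ for the second. By (5), $\ell$ has mean at most $(\beta+o(1))x$, and its variance is $O(x^{3/2})$. With $\beta'=(1+\beta)/2$, we get

$$Q(\|\check\theta\|>1)\le Q(\ell>\beta'x)+e^{\beta'x}P_0(\|\check\theta\|>1)\to0.$$

Under the prior, $\|\theta\|^2$ has mean $\beta(r^2-V)\ge2\beta x/K$ and variance $O(x^{3/2})$. Also,

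$$f(l/n)^2\le\|a_l\|^2\sum m_k^2/v_k,\qquad E\sum m_k^2/v_k\le s\sum(1+g_k)=O(x).$$

Thus, $\sup|f|\to0$ in probability.

Consequently, we can select nonrandom $m_k$ for which $\sup|f|\to0$, $P(\|\check\theta\|>1)\to0$, and $\|\theta\|^2=(\beta+o(1))(r^2-V)\to\infty$. For these signals, the risk is at least $(1-o(1))\|\theta\|^2$. Since $\|\theta\|^2+V\ge(\beta-o(1))r^2$, we have $\|\theta\|^2\ge(\beta-o(1))\lambda R$. Moreover, $\lambda R\ge\min(\|\theta\|^2,r^2)/2\to\infty$. Now let $\beta$ tend to one slowly. ∎

Thus, the factor in (17) is exact for every covariance matrix allowed by (2). For the sum over all blocks, we prove exactness only in the orthonormal case.

*Corollary 2:* Let the errors be standard normal, and let the rows of all the matrices $A_B$ form an orthonormal system. Let $J\to\infty$ and $J2^J/n\to0$, and let the blocks at scale $J$ have lengths $O(J)$. Then no estimator satisfies (13) for $\nu=\nu^*$ and all $|f|\le1$ with $1-\gamma$ in place of $1+\gamma$, where $\gamma>0$ is fixed.

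*Proof:* Scale $J$ has at least $c2^J/J$ blocks. At $f=0$, such an inequality would imply that one of them has risk $O(J2^{-J}4^{-\nu J})=e^{-(1-o(1))x_J}$. The signals of Theorem 3 for this block vanish in all other blocks, and they violate the inequality. ∎

By (20), the logarithmic length is therefore critical in this setting. Blocks of length $o(J)$ allow no bounded factor, and blocks of length $O(J)$ do not allow the factor one.

Finally, we explain the role of the correction, of uniform integrability, and of boundedness. The last assumption is not stated in [13].

*Proposition 1:* Let (2) hold, and let $n$ be large.

a) For the noise in the example of Section I and $f=0$, the EP estimate $(1-V/\|y\|^2)I(\|y\|^2>cV)y$ with any $c\le n$ has risk at least of order $V/\ln n$.

b) Let $J\to\infty$ and $c<2$. No estimator satisfies $\sum_BE\|\check\theta_B-\theta_B\|^2\le c\sum_BR_B+O(1)$ uniformly over all $|f|\le1$ and all unit-variance errors.

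c) Let $x=3\ln n$ and fix $C_0$. For some identically distributed errors, no estimator satisfies $E\|\check\theta-\theta\|^2\le C_0(\lambda R+e^{-x})$ for all signals without a bound on $f$.

*Proof:* a) The loss is at least $(\|\xi\|^2-2nV)_+/4$. Apply Jensen's inequality to the signs of the errors, then superadditivity, and then convexity in $\|a_l\|^2$:

$$E(\|\xi\|^2-2nV)_+\ge\sum_lE(\|a_l\|^2\epsilon_l^2-2nV)_+\ge VE(\epsilon_1^2-2n^2)_+.$$

The last expectation is of order $1/\ln n$.

b) Let $W$ be a vector of independent random signs, and let $\bar V=\sum V_B\to\infty$. The case $f=0$, $\epsilon=W$ forces $\sum_BE\|\check\theta_B(W)\|^2=O(1)$.

Now take $W$ as the vector of samples of $f$. Let each error be $\pm n$ with total probability $n^{-2}$, and zero otherwise. Then $Y=W$ with probability at least $1-1/n$, so the risk averaged over $W$ is at least $(1-o(1))\bar V$. By concavity, the average of $\sum R_B$ is at most $\bar V/2$.

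c) Let the errors be integer valued, with $P(\epsilon=k)=3\pi^{-2}k^{-4}$ for $k\neq0$ and the remaining mass at zero. Choose $l$ with $\|a_l\|^2\ge V/n$. Let the samples of $f$ vanish except for a spike at $l$, of integer height $k$ of order $\sqrt{n\lambda}$, such that $\|\theta\|^2\ge8C_0r^2$.

The assumed inequality bounds the risk by $2C_0r^2$, so $E\|\check\theta\|^2\ge2C_0r^2$ for this signal. The law of the data at $f=0$ is at least a constant times $k^{-4}$ times their law under the spike. Hence, the risk at $f=0$ is at least of order $k^{-4}r^2$, which by (20) is at least of order $1/(n^2\ln n)$. This exceeds $C_0n^{-3}$. ∎
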